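# The Exact Order of Optimal Mixed $\mathcal H_2/\mathcal H_\infty$ Controllers with a Stability Margin: Quadratic Growth in One Loop, Infinite Order with Two Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Sznaier and Rotstein approach the four-block mixed $\mathcal H_2/\mathcal H_\infty$ problem by moving the $\mathcal H_\infty$ constraint to a circle of radius $\delta<1$. We ask whether this modified problem has an exact solution of finite order, and what that order is. Under standard rank and strict feasibility assumptions, we show that the optimal closed loop is meromorphic away from the origin. With one control and one measurement it is rational. With two controls it can have infinitely many poles.

Our main result concerns one control, one measurement and a non-redundant constraint. Let $I_1,\dots,I_p$ be the frequency bands where the optimum of the *original* problem leaves the constraint slack. If its gain meets the bound with nonzero slope at the band edges, the optimal controller of the modified problem has order
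$$\frac{|I_1|^2+\dots+|I_p|^2+o(1)}{16(1-\delta)^2},\qquad \delta\to1 .$$
The limiting density of closed-loop poles is then a symmetric triangle over each band.

## 1. Introduction

The mixed $\mathcal H_2/\mathcal H_\infty$ problem asks for a stabilizing controller that minimizes the $\mathcal H_2$ norm of one closed-loop map while bounding the $\mathcal H_\infty$ norm of another. Sznaier and Rotstein [7] (see also [6]) solve it through a family of modified problems. In these, the $\mathcal H_\infty$ bound is imposed on $|z|\ge\delta$, while the cost is still measured on $|z|=1$. Each modified problem is solved to accuracy $\epsilon$ by truncation, and the order of the resulting controller grows with the horizon.

For the original problem some growth is unavoidable. Megretski [5] showed that the optimal controller can have infinite order. Malik, Kargin, Hajar and Hassibi [4] described this non-rational optimum in the full-information case with a common channel. These results concern $\delta=1$. For $\delta<1$ we know of no result deciding whether the exact optimum has finite order, or estimating that order.

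In this paper we address both questions. The starting point is the classical duality for linear extremal problems in Hardy spaces [2, Ch. 8]. In that theory, a scalar kernel that is analytic across the circle has a finite Blaschke product as extremal function. This mechanism explains rationality for a single loop. It gives no degree count here, because the kernel depends on the unknown optimum, and rationality itself fails for several loops. We obtain the count from an exact identity relating the denominator of the optimum at three different radii. The result is similar in spirit to the scaling law proposed by Abbott and Machta [1] for the number of atoms of capacity-achieving inputs.

## 2. Preliminaries

### 2.1. Notation

For $0<\delta\le1$, $\mathcal H_{\infty,\delta}$ is the space of bounded analytic matrix functions in $|z|>\delta$. Its norm $\|\cdot\|_{\infty,\delta}$ is the supremum of the largest singular value $\bar\sigma$. We put
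$$\lambda=\delta/z,\qquad q=\delta^2,\qquad \eta=-\log\delta .$$
Functions are written in the variable $\lambda$ unless stated otherwise. The constraint then lives on the unit circle $\mathbb T=\partial\mathbb D$ and the cost on $\delta\mathbb T$. The reflections in these two circles are
$$G^\sim(\lambda)=G(1/\bar\lambda)^*,\qquad G^\#(\lambda)=G(q/\bar\lambda)^*=G^\sim(\lambda/q).$$
We write $H^p$ for the Hardy spaces of $\mathbb D$, $H^1_0=\lambda H^1$, and $dm$ for normalized arc length. The trace norm is $\|\cdot\|_{\rm tr}$, and $\|F\|_1=\int_{\mathbb T}\|F\|_{\rm tr}\,dm$.

We use the following *reflection principle*. Suppose two functions are analytic on opposite sides of $\mathbb T$, have bounded $L^1$ means near $\mathbb T$, and have equal boundary values a.e. Then they continue each other, since their Laurent coefficients agree. In particular, such a function with Hermitian boundary values continues by $G=G^\sim$.

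### 2.2. Problem Transformation

Assume that there is no direct feedthrough from control to measurement. As in [7], parametrize the stabilizing controllers by $K=\mathcal F_l(J,Q)$. The closed-loop maps are
$$T(Q)=T_{11}+T_{12}QT_{21},\qquad V(Q)=V_{11}+V_{12}QV_{21},$$
with real rational coefficients.

**Problem 1** *(Mixed problem with margin $\delta$.)* Minimize $\|V(Q)\|_2$ over $Q\in\mathcal H_{\infty,\delta}$, subject to $\|T(Q)\|_{\infty,\delta}\le1$.

The case $\delta=1$ is the original problem. We call $\delta$ *regular* if:

1. The $T_{ij}$ and $V_{ij}$ have no poles in $|z|\ge\delta$.
2. $T_{12}$ and $T_{21}^*$ have full column rank on $|z|=\delta$, and $V_{12}$ and $V_{21}^*$ have full column rank on $|z|=1$.
3. Some real rational $Q^0\in\mathcal H_{\infty,\delta}$ satisfies $\|T(Q^0)\|_{\infty,\delta}<1$.

If $1$ is regular, so is every $\delta$ close to $1$, with the same $Q^0$. For regular $\delta$, the feasible set is closed and convex in $\mathcal H_2$ and the squared cost is strongly convex. Hence there is a unique optimum $Q_\delta$, and it has real coefficients. Let $K_\delta$ be the corresponding controller.

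We use a version of the standard reduction from four blocks to one (compare [3]).

**Lemma 1** *Let $\delta$ be regular. There are rational $L,R$, analytic and invertible on $\overline{\mathbb D}$, and a rational $\Gamma$ with $\|\Gamma\|_{L^\infty(\mathbb T)}<1$, with the following property. If*
$$Q=Q^0+LXR,\qquad Z=X-\Gamma,$$
*then at each point of $\mathbb T$, $\bar\sigma(T(Q))\le1$ if and only if $\bar\sigma(Z)\le1$. Moreover $\det(I-T^*T)=\kappa\det(I-Z^*Z)$, with $\kappa$ continuous and positive.*

**Proof:** On $\mathbb T$ set
$$M=\begin{bmatrix}I&T(Q^0)\\T(Q^0)^*&I\end{bmatrix},\quad B=\begin{bmatrix}T_{12}&0\\0&T_{21}^*\end{bmatrix},\quad \Delta=\begin{bmatrix}0&Q-Q^0\\(Q-Q^0)^*&0\end{bmatrix}.$$
The constraint reads $M+B\Delta B^*\ge0$. Since $M>0$, the matrix $S=(B^*M^{-1}B)^{-1}$ is rational and positive definite, and $M^{-1/2}BS^{1/2}$ is an isometry. Therefore $M^{-1/2}(M+B\Delta B^*)M^{-1/2}$ is unitarily equivalent to $I\oplus S^{-1/2}(S+\Delta)S^{-1/2}$.

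Take spectral factorizations $S_{11}=LL^\sim$ and $S_{22}=R^\sim R$, and let $\Gamma=-L^{-1}S_{12}R^{-1}$. Then
$$S+\Delta=\begin{bmatrix}L&0\\0&R^*\end{bmatrix}\begin{bmatrix}I&Z\\Z^*&I\end{bmatrix}\begin{bmatrix}L^*&0\\0&R\end{bmatrix}.$$
This proves the equivalence and the determinant formula. Taking $X=0$ gives $\|\Gamma\|_\infty<1$. □

## 3. Problem Solution

The argument has four steps: i) construct a multiplier (Lemma 2); ii) continue the optimum by alternating the two reflections (Theorem 1); iii) identify the limit of the multiplier as $\delta\to1$ (Lemma 3); and iv) recover the poles from this limit (Lemma 4 and Theorem 2).

### 3.1. Optimality Conditions

Let $\delta<1$ be regular, and let $X,Z$ correspond to $Q_\delta$. Put $U_1=V_{12}L$ and $U_2=RV_{21}$. Define
$$k=-U_2V(Q_\delta)^\#U_1=r-W_2Z^\#W_1,$$
where
$$W_1=U_1^\#U_1,\qquad W_2=U_2U_2^\#,\qquad r=-U_2\big(V(Q^0)+U_1\Gamma U_2\big)^\#U_1 .$$
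These three functions are rational, and $W_1,W_2>0$ on $\delta\mathbb T$. The function $k$ is analytic in $q<|\lambda|<1$. Write $k=k_-+k_+$, where $k_-$ contains the nonpositive powers of its Laurent series.

Differentiating the cost shows that $X$ maximizes $\operatorname{Re}\ell$ over $\{Y\in H^\infty:\|Y-\Gamma\|_\infty\le1\}$, where
$$\ell(Y)=\int_{\delta\mathbb T}\operatorname{tr}(kY)\,dm=\int_{\mathbb T}\operatorname{tr}(k_-Y)\,dm .$$

**Lemma 2** *There is $f\in H^1_0$ such that $F=k_-+f$ satisfies, a.e. on $\mathbb T$,*
$$\operatorname{tr}(FZ)=\|F\|_{\rm tr},\qquad FZ\ge0,\qquad ZF\ge0,\qquad F=Z^*ZF. \tag{1}$$
*Moreover $(1-\|\Gamma\|_\infty)\|F\|_1\le C\|k\|_{L^2(\delta\mathbb T)}$, where $C$ depends only on the dimensions.*

**Proof:** For $0<c<1$, the function $cX(\rho\lambda)$ is strictly feasible once $\rho<1$ is close to $1$. Indeed, $\|cX-\Gamma\|_\infty<1$, and the Poisson means of $\Gamma$ converge uniformly. Hence $\operatorname{Re}\ell(X)$ is also the supremum over the feasible elements of the disc algebra.

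The ball $\|Y-\Gamma\|_\infty\le1$ in $C(\mathbb T)$ has $0$ as an interior point. By the Hahn–Banach theorem, $\ell$ extends from the disc algebra to $C(\mathbb T)$ with real part at most $\operatorname{Re}\ell(X)$ on this ball. By the F. and M. Riesz theorem, the extension is integration against some $F\in k_-+H_0^1$. Thus
$$\|F\|_1+\operatorname{Re}\int\operatorname{tr}(F\Gamma)\,dm\le\operatorname{Re}\ell(X)=\operatorname{Re}\int\operatorname{tr}(FX)\,dm .$$
Since $\|X\|_\infty\le2$, the norm bound follows. Since $\bar\sigma(Z)\le1$, we also get $\operatorname{tr}(FZ)=\|F\|_{\rm tr}$ a.e. For a singular value decomposition $F=\sum s_iv_iu_i^*$ with $s_i>0$, this forces $Zv_i=u_i$ and $Z^*u_i=v_i$. These relations give (1). □

The function $h=f-k_++r$ is meromorphic in $\mathbb D$, where its only poles are those of $r$. It satisfies
$$h=F+W_2Z^\#W_1,\qquad q<|\lambda|<1. \tag{2}$$

### 3.2. Structure of the Optimal Solution

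**Theorem 1** *Let $\delta<1$ be regular. Then $Q_\delta(z)$ extends meromorphically to all $z\neq0$, with no poles in $|z|\ge\delta$. If there is one control and one measurement, $Q_\delta$ is rational.*

**Proof:** Suppose that $Z$ is meromorphic in $|\lambda|<\rho$, where $\rho\ge1$. This holds for $\rho=1$. We extend $Z$ to $|\lambda|<\rho/q$.

By (2), $F$ is meromorphic in $q/\rho<|\lambda|<1$. By (1) and reflection, $P=FZ$ and $\hat P=ZF$ are meromorphic in $q/\rho<|\lambda|<\rho/q$. The function $Z^\sim\hat P$, defined outside $\mathbb T$, has the same boundary values as $F$. Hence $F$ extends to this annulus too.

The function $A=W_1^{-1}h^\#W_2^{-1}$ is meromorphic in $q<|\lambda|\le\infty$. Reflecting (2) in $\delta\mathbb T$ gives
$$Y:=A-Z=W_1^{-1}F^\#W_2^{-1},\qquad q<|\lambda|<1 .$$
If $F\equiv0$, then $Z=A$ is meromorphic on the whole sphere, hence rational. So assume $F\not\equiv0$.

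On $\delta\mathbb T$ we have $FYF=FW_1^{-1}F^*W_2^{-1}F$ with $W_i>0$. The matrix $F^*W_2^{-1}F$ has the same range as $F^*$, and $FW_1^{-1}$ is injective on this range. Thus $FYF$, $F$ and $Y$ have equal ranks on $\delta\mathbb T$, and so equal normal ranks.

Choose constant selection matrices $\Pi_1,\Pi_2$ such that $\Pi_1FYF\Pi_2$ is a generically invertible submatrix of that rank. Since $Y$ has the same rank,
$$Y=(YF)\,\Pi_2\,(\Pi_1FYF\Pi_2)^{-1}\,\Pi_1\,(FY).$$
The three products on the right are
$$YF=AF-\hat P,\qquad FY=FA-P,\qquad FYF=FAF-PF,$$
and all are meromorphic in $q<|\lambda|<\rho/q$. So is $Z=A-Y$.

By induction, $Z$ is meromorphic in $\mathbb C$. The function $X=Z+\Gamma$ is bounded in $\mathbb D$, so it has no poles on $\overline{\mathbb D}$. In the scalar case (1) gives $|Z|=1$ on $\mathbb T$. Then $Z=1/Z^\sim$ is meromorphic at infinity, hence rational. □

**Remark 1** In any dimensions, for fixed regular $\delta<1$, cost accuracy $\epsilon$ is attained by a feasible $Q$ of degree $o(\log(1/\epsilon))$. By comparison, the horizon prescribed in [7] is proportional to $\log(1/\epsilon)$.

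To see this, fix $\rho>1$. Keep the principal parts of $X$ in $|\lambda|\le\rho$ and truncate the remaining Taylor series after $n$ terms. The error on $\overline{\mathbb D}$ is $O(\rho^{-n})$, and multiplication by $1-O(\rho^{-n})$ restores feasibility. Since $\rho$ is arbitrary, the claim follows.

### 3.3. The Limit $\delta\to1$

For the rest of Section 3 we assume:

**(H)** There is one control and one measurement, $\delta=1$ is regular, and the unconstrained $\mathcal H_2$ optimum violates $\|T\|_\infty\le1$.

The disturbances and regulated outputs may have any dimensions. A subscript $\delta$ or $1$ now indicates the value of the margin, and $w=W_1W_2$ denotes the product of the two scalar weights.

Under (H) we have $F\not\equiv0$. Otherwise $\ell=0$, and $Q_\delta$ would be the unconstrained optimum, although it is feasible for $\delta=1$ by the maximum modulus theorem. Hence $Z^\sim Z=1$, and (2) gives
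$$\Psi_\delta(\lambda):=F(\lambda)Z(\lambda/q)=h(\lambda)Z(\lambda/q)-w(\lambda). \tag{3}$$

Fix $Q^0$ and normalize $L(0),R(0)>0$. The matrix $S$ is jointly rational in $(\lambda,\delta)$, and its scalar spectral factors are obtained by splitting the Laurent series of $\log S_{ii}$. So there are $d$ and $\rho_0<1$ with the following property. For $\delta$ near $1$, the functions $L^{\pm1},R^{\pm1},\Gamma,r,w$ have degree at most $d$, are analytic on $\rho_0\le|\lambda|\le1/\rho_0$, and converge uniformly there as $\delta\to1$.

**Lemma 3** *Every sequence $\delta\to1$ has a subsequence along which $\Psi_\delta\to\Psi_1$ locally uniformly in $\rho_0<|\lambda|<1$. The limit is rational, real and finite on $\mathbb T$, and positive somewhere on $\mathbb T$. Moreover*
$$P_\delta\,dm\to\max(\Psi_1,0)\,dm\ \text{ weak}^*,\qquad w_1(1-|Z_1|^2)=\max(-\Psi_1,0)\ \text{ a.e.} \tag{4}$$

**Proof:** Each $Q_\delta$ is feasible for $\delta=1$. Conversely, the dilations used in Lemma 2 approximate $Q_1$ in $\mathcal H_2$, and each of them is feasible for all $\delta$ near $1$. Thus the optimal costs converge, as stated in [7]. Strong convexity gives $Q_\delta\to Q_1$ in $\mathcal H_2$.

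It follows that $X_\delta\to X_1$ locally uniformly, and that $k_\delta(\delta\,\cdot)\to k_1:=r_1-w_1\overline{Z_1}$ in $L^2$. Let $\ell_1$ be integration against $k_1$.

By Lemma 2, $f_\delta$ is bounded in $H^1_0$. Along a subsequence it converges weak$^*$ as a measure, and locally uniformly, to some $f_1\in H^1_0$. Put $F_1=(k_1)_-+f_1$. Then
$$\|F_\delta\|_1=\operatorname{Re}\Big(\ell_\delta(X_\delta)-\int F_\delta\Gamma_\delta\,dm\Big)\longrightarrow\operatorname{Re}\int F_1Z_1\,dm\le\|F_1\|_1 .$$
Every weak$^*$ limit of $P_\delta\,dm=|F_\delta|\,dm$ dominates $|F_1|\,dm$. Comparing masses, it equals $|F_1|\,dm$, and $F_1Z_1=|F_1|$ a.e. Also $F_1\ne0$, since $\ell_1\neq0$ by (H).

Next, $h_\delta\to h_1=f_1-(k_1)_++r_1$ locally uniformly in the annulus, and $h_1$ has boundary values $F_1+w_1\overline{Z_1}$. By (3), $\Psi_\delta\to\Psi_1=h_1Z_1-w_1$. On $\mathbb T$,
$$\Psi_1=|F_1|-w_1(1-|Z_1|^2).$$
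The function $\Psi_1$ has finitely many poles in $\mathbb D$, bounded $L^1$ means near $\mathbb T$, and real boundary values. By reflection it is rational and has no poles on $\mathbb T$. Finally, $|F_1|$ and $w_1(1-|Z_1|^2)$ are nonnegative and their product vanishes. This gives (4). □

A related formula for the multiplier at $\delta=1$ appears in [4].

By (4) and Lemma 1, $\det(I-T(Q_1)^*T(Q_1))$ agrees a.e. with a continuous function of the frequency $\theta\in\mathbb R/2\pi\mathbb Z$. The set where this function is positive is $\{\Psi_1<0\}$. Its components are finitely many arcs $I_1,\dots,I_p$, which we call the *slack bands*. Let $\mathcal A$ be the complement of their union. These sets depend only on $Q_1$ and are symmetric under $\theta\mapsto-\theta$.

We call $Q_1$ *transversal* if, for some $c>0$,
$$1-\bar\sigma\big(T(Q_1)(e^{i\theta})\big)\ge c\operatorname{dist}(\theta,\mathcal A)\quad\text{a.e.}$$
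Since $T(Q_1)-T(Q^0)$ has rank at most one, all other singular values of $T(Q_1)$ are at most $\|T(Q^0)\|_\infty<1$. The left side is therefore comparable to $\max(-\Psi_1,0)$. So transversality means exactly that $\Psi_1$ has simple zeros at the band edges.

### 3.4. The Order of the Optimal Controller

For $\delta<1$ near $1$, write $Z=\Phi/b$ with coprime finite Blaschke products $\Phi$ and $b$. The zeros of $b$ are poles of $\Gamma$, so there are at most $d$ of them, all in $|\lambda|<\rho_0$. Let $a_1,\dots,a_n$ be the zeros of $\Phi$, and put
$$D(\lambda)=\prod_{j=1}^n(1-\bar a_j\lambda),\qquad G_\delta(\lambda)=\frac{D(\lambda)^2}{D(q\lambda)D(\lambda/q)} .$$

**Lemma 4** *For $\delta$ near $1$ there is a rational function $s_\delta$, nonnegative on $\mathbb T$, with at most $3d$ poles in $\overline{\mathbb D}$, all in $|\lambda|<\rho_0$, such that*
$$s_\delta(\lambda)G_\delta(\lambda)=\Psi_\delta(\lambda)\,\frac{b(\lambda/q)}{b(\lambda)}, \tag{5}$$
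$$s_\delta(\lambda)\ge P_\delta(\lambda)\prod_{j=1}^n\Big(1+\frac{4\eta^2}{|\lambda-a_j|^2}\Big),\qquad\lambda\in\mathbb T. \tag{6}$$

**Proof:** Define
$$s_\delta=P_\delta\prod_{j=1}^n\frac{(\lambda-qa_j)(1-q\bar a_j\lambda)}{q(\lambda-a_j)(1-\bar a_j\lambda)} .$$
On $\mathbb T$ the $j$th factor equals
$$\frac{|1-q\bar a_j\lambda|^2}{q|1-\bar a_j\lambda|^2}=1+\frac{(1-q)(1-q|a_j|^2)}{q|\lambda-a_j|^2}.$$
Since $(1-q)^2/q=4\sinh^2\eta\ge4\eta^2$, this proves (6).

Up to a unimodular constant, $\Phi=\prod(\lambda-a_j)/D$. Substitution gives $s_\delta G_\delta=P_\delta\,\Phi(\lambda/q)/\Phi(\lambda)$, which is (5). Using (3), we can rewrite (5) as
$$s_\delta=\big[h(\lambda)\Phi(\lambda/q)-w(\lambda)b(\lambda/q)\big]\frac{D(\lambda/q)D(q\lambda)}{b(\lambda)D(\lambda)^2}.$$
Here $\Phi(\lambda/q)D(\lambda/q)$ is a polynomial, and $b(\lambda/q)$ is analytic in $\mathbb D$ once $q>\rho_0$. So only $h$, $w$ and $1/b$ contribute poles in $\mathbb D$. Since $s_\delta$ is analytic and real on $\mathbb T$, it is rational by reflection. □

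The degree of $s_\delta$ is thus bounded independently of $n$. Combining this with Lemma 3 gives the main result.

**Theorem 2** *Assume* (H).

*(a) As $\delta\to1$, $\deg K_\delta=O((1-\delta)^{-2})$. If there is at least one slack band, then $\liminf\,(1-\delta)^2\deg K_\delta>0$.*

*(b) If $Q_1$ is transversal, then*
$$\lim_{\delta\to1}(1-\delta)^2\deg K_\delta=\frac1{16}\sum_{i=1}^p|I_i|^2 ,$$
*with lengths measured in radians. Moreover, $(1-\delta)^2$ times the counting measure of the poles of $Q_\delta(z)$ converges weakly to $\frac14\operatorname{dist}(\theta,\mathcal A)\,d\theta$ on the unit circle.*

**Proof:** The functions $Q_\delta$ and $K_\delta$ arise from $\Phi$ by invertible Möbius maps with rational coefficients of bounded degree. For $Q_\delta$ the map is affine. Hence $\deg K_\delta=n+O(1)$, and the poles of $Q_\delta(z)$ are the points $\delta\bar a_j$, with $O(1)$ exceptions.

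Since $\eta\sim1-\delta$, it suffices to study the measure $\nu_\delta$ that gives mass $\eta^2$ to each $a_j$. We start from an arbitrary sequence $\delta\to1$ and pass freely to subsequences, beginning with that of Lemma 3.

*Step 1: compactness of $s_\delta$.* Choose $\rho\in(\rho_0,1)$ such that $\Psi_1$ has no zeros on $\rho\mathbb T$. The function $G_\delta$ is analytic and zero-free in $|\lambda|<q$, and $G_\delta(0)=1$. So $\log|G_\delta|$ has mean zero on $\rho\mathbb T$. Also $b(\lambda/q)/b(\lambda)\to1$ locally uniformly in $\rho_0<|\lambda|<1$. By (5), the mean of $\log|s_\delta|$ on $\rho\mathbb T$ has a finite limit.

Let $\chi$ be a monic polynomial of degree $3d$, with zeros in $|\lambda|<\rho_0$, that clears the poles of $s_\delta$ in $\mathbb D$. By reflection, $\lambda^{3d}\chi\chi^\sim s_\delta$ is a polynomial of degree at most $6d$. The geometric mean of its modulus on $\rho\mathbb T$ is bounded above and away from zero. For polynomials of bounded degree, this mean is comparable to the largest coefficient, by Jensen's formula.

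Hence, along a subsequence, $s_\delta\to s_1$ locally uniformly in $\rho_0<|\lambda|<1/\rho_0$. The limit is rational, not identically zero, and nonnegative on $\mathbb T$.

*Step 2: the limit of $G_\delta$.* By (5), $G_\delta\to G_1:=\Psi_1/s_1$ uniformly on every circle $|\lambda|=\rho'\in(\rho_0,1)$ that avoids the zeros of $s_1$. By the maximum principle, the convergence is locally uniform in $\mathbb D$. By Hurwitz's theorem, $G_1$ is zero-free there, with $G_1(0)=1$.

Since $G_1$ is rational and real on $\mathbb T$, all its zeros and poles on the sphere lie on $\mathbb T$. Thus
$$G_1(\lambda)=\prod_{t\in\mathbb T}(1-\bar t\lambda)^{m_t},\qquad \sum_t m_t=0,\qquad m_t\in\operatorname{ord}_t\Psi_1-\{0,2,4,\dots\}. \tag{7}$$
The product is finite. The last relation holds because $s_1\ge0$ on $\mathbb T$.

*Step 3: bounded mass.* Let $t\in\mathbb T$ with $\Psi_1(t)>0$. By (4) there are points $t_\delta\to t$ on $\mathbb T$ with $P_\delta(t_\delta)\ge\Psi_1(t)/2$. By Step 1, $s_\delta$ is uniformly bounded on $\mathbb T$. So (6) gives
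$$\sum_j\log\Big(1+\frac{4\eta^2}{|t_\delta-a_j|^2}\Big)\le C_t . \tag{8}$$
In particular $n\log(1+\eta^2)\le C_t$. We may therefore assume that $\nu_\delta$ converges weakly on $\overline{\mathbb D}$ to a finite measure $\nu$.

Along a further subsequence, $\Phi$ converges locally uniformly to a finite Blaschke product times $Z_1$. This limit is not identically zero, by (4). So each compact subset of $\mathbb D$ contains only boundedly many $a_j$, and $\nu$ is carried by $\mathbb T$.

*Step 4: the density is piecewise linear.* Near $\lambda=0$,
$$\log G_\delta(\lambda)=\sum_{l\ge1}\frac{4\sinh^2(l\eta)}{l}\Big(\sum_j\bar a_j^{\,l}\Big)\lambda^l .$$
Comparing coefficients with (7) in the limit gives
$$-4l^2\int\bar a^{\,l}\,d\nu(a)=\sum_tm_t\bar t^{\,l},\qquad l\ge1 .$$
The same identity holds for $l=0$ by (7), and for $l<0$ by conjugation. Hence $4\nu''$, as a distribution in $\theta$, consists of the point masses $m_t$. So $d\nu=N(\theta)\,d\theta$, where $N\ge0$ is continuous and piecewise linear, and $4N'$ jumps by $m_t$ at $t$.

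*Step 5: $N$ vanishes where $\Psi_1>0$.* In (8), replace $|t_\delta-a_j|^2$ by $\epsilon+|t_\delta-a_j|^2$, which decreases the sum. Let $\delta\to1$ and then $\epsilon\to0$. This yields
$$4\int\frac{N(\theta)}{|t-e^{i\theta}|^2}\,d\theta\le C_t .$$
Since $N$ is continuous, it vanishes at $t$.

*Step 6: the slopes.* The slope $4N'$ is zero on the nonempty open set $\{\Psi_1>0\}$. By (7) it is an integer that changes parity exactly where $\Psi_1$ changes sign. Thus $4N'$ is odd a.e. on every slack band, and $\nu\ne0$ if there is a band. Every sequence $\delta\to1$ therefore has a subsequence along which $\eta^2n$ has a finite limit, positive if there is a band. This proves (a).

Now let $Q_1$ be transversal and let $I=(\alpha,\beta)$ be a band. The zeros of $\Psi_1$ at its ends are simple, so $N=0$ just outside $I$. By (7), the jump of $4N'$ at either end is odd and at most $1$. It is nonnegative because $N\ge0$, so it equals $1$. Hence
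$$4N'(\alpha+)=1,\qquad 4N'(\beta-)=-1 .$$
Inside $I$ the function $\Psi_1$ has no zeros, so every jump is a negative even integer. There is therefore exactly one jump, of size $-2$. Since $N(\alpha)=N(\beta)=0$, it occurs at the midpoint.

Thus $N=\frac14\operatorname{dist}(\cdot,\mathcal A)$, whatever subsequence was chosen, and $\int_IN\,d\theta=|I|^2/16$. This proves (b). □

## 4. Two Simple Examples

Consider the plant $\zeta_\infty=u$, $\zeta_2=u-g(z)w_2$, $y=w_\infty+w_2$, with scalar disturbances $w_\infty,w_2$ and $g$ a polynomial in $1/z$. Here $K=Q=T(Q)=Z$ and $V(Q)=Q-g$. Every $\delta$ is regular.

### 4.1. One Control

Take $\delta=1$. Let $\varphi$ be the outer function with $\varphi(0)>0$ and $|\varphi(e^{i\theta})|^2=\min(1,1+\cos\theta)$. Write
$$h=\frac{(1+\lambda)^2}{2\lambda\varphi}=\frac{c_1}{\lambda}+c_0+O(\lambda),$$
and let $g=c_0+c_1z^{-1}$. Direct integration gives $c_0\approx0.9405$ and $c_1\approx0.7959$.

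Since $\lambda h\in H^\infty$, the function $F=h-\bar\varphi$ differs from $\bar g-\bar\varphi$ by an element of $H^1_0$. Also $F\varphi=\max(\cos\theta,0)=|F|$. Hence every feasible $Y$ satisfies
$$\operatorname{Re}\int(\bar g-\bar\varphi)(Y-\varphi)\,dm=\operatorname{Re}\int F(Y-\varphi)\,dm\le0,$$
so $Q_1=\varphi$. This optimum is transversal, with the single slack band $(\pi/2,3\pi/2)$. Although the plant has only one state, Theorem 2 gives
$$\deg K_\delta\sim\frac{\pi^2}{16(1-\delta)^2}.$$

### 4.2. Two Controls

**Theorem 3** *For every $\delta\in(0,1)$ there is a real $2\times1$ polynomial $g$, of degree one in $1/z$, for which $K_\delta$ has infinitely many poles.*

**Proof:** Fix $a\in(q,1)$ and $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. Put
$$Z_0=\begin{bmatrix}\alpha\\ \beta\,\dfrac{\lambda-a}{1-a\lambda}\end{bmatrix},\qquad P_0=(1-a\lambda)(1-a/\lambda),\qquad H_0=P_0Z_0 .$$
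The vector $H_0$ is a Laurent polynomial, and it is bounded away from zero on $|\lambda|\ge1$. When $\beta=0$ we have $Z_0^\sim(\lambda)H_0(\lambda/q)=P_0(\lambda/q)$, whose zeros $qa$ and $q/a$ lie in $\mathbb D$. We can therefore fix a small $\beta>0$ such that, for some $c>0$,
$$|Z_0^\sim(\lambda)H_0(\lambda/q)|\ge c|\lambda|,\qquad|\lambda|\ge1. \tag{9}$$
Define $g_0$ by letting $g_0(q\lambda)$ be the polynomial part of $H_0$. We show that $g=\tau g_0$ works for large $\tau$.

*The limit $\tau\to\infty$.* Here $F=\tau g_0^\#-Z^\#+f$. Put $F_0=H_0^\sim\in g_0^\#+H_0^1$. By Lemma 2, $F/\tau$ is bounded in $L^1$. Let $(Z_*,F_*)$ be a limit point of $(Z,F/\tau)$, locally uniform in the first entry and weak$^*$ in the second. Then $F_*-F_0\in H^1_0$. Since $\|F\|_1=\operatorname{Re}\ell(Z)$,
$$\|F_*\|_1\le\operatorname{Re}\int F_0Z_*\,dm\le\|F_0\|_1=\int F_0Z_0\,dm=\int F_*Z_0\,dm\le\|F_*\|_1 .$$
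Equality throughout forces $Z_*=Z_0$ and $F_*=|F_*|Z_0^*$. The first entry of $F_*-F_0$, namely $\alpha(|F_*|-P_0)$, is then real and belongs to $H^1_0$. So it vanishes, and $F_*=F_0$.

Put $H(\lambda)=\tau g_0(q\lambda)+f^\sim(\lambda)$. We have shown that $H/\tau-H_0\to0$ and $Z^\sim\to Z_0^\sim$, uniformly on $|\lambda|\ge\rho$ for every $\rho>1$. For large $\tau$ we have $F\ne0$, so (1) and Theorem 1 give the meromorphic identities
$$F^\sim(\lambda)=H(\lambda)-Z(q\lambda),\qquad F^\sim=PZ,\qquad Z^\sim Z=1,\qquad P=Z^\sim F^\sim. \tag{10}$$

*Bounds on circles.* Fix $1<\rho_1<1/a<\rho_2<1/q$. Let $\Sigma=\rho_1\mathbb T\cup\{|\lambda|\ge\rho_2\}$ and $M=1+\sup_\Sigma|Z_0|$. On $\Sigma$, both $|P_0|$ and $|H_0|$ are comparable to $|\lambda|$. By (10), as $\tau\to\infty$,
$$P/(\tau P_0)\to1,\qquad Z-Z_0\to0, \tag{11}$$
uniformly over those $\lambda\in\Sigma$ with $|Z(q\lambda)|\le M$.

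Let $C_j=\rho_2q^{-j}\mathbb T$. Since $C_{-1}\subset\mathbb D$, we have $|Z|\le1$ on $C_{-1}$. For large $\tau$, induction using (11) shows that for all $j\ge0$, $|Z|\le M$ on $C_j$ and $P$ has winding number $1$ on $C_j$.

Relation (11) also applies on $\rho_1\mathbb T$. The function $P=P^\sim$ is analytic in $q<|\lambda|<1/q$, so $P/\tau\to P_0$ uniformly on $1/\rho_1\le|\lambda|\le\rho_1$. As $P_0$ has no zeros there, (10) shows that $Z$ is analytic in $|\lambda|\le\rho_1$. By the maximum principle, $|Z|\le M$ there.

*The vector $F^\sim$ has no zeros in $|\lambda|>\rho_2$.* At such a zero, $Z(q\lambda)=H(\lambda)$. For large $\tau$ this vector has norm greater than $M$, so $|q\lambda|>\rho_1$. By (10), $Z^\sim(q\lambda)H(\lambda)=1$. But by (9) this product has modulus at least $\tau(cq-o(1))|\lambda|$, a contradiction.

*Counting poles.* Let $n_j$ be the number of poles of $Z$ between $C_j$ and $C_{j+1}$, with multiplicity. The order of a vector at a point is taken to be the least order of its entries.

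For $j\ge0$, the orders of $P$ in this annulus sum to zero, by the argument principle. The orders of $F^\sim$ sum to $-n_{j-1}$, by (10) and the absence of zeros. Hence the orders of $Z=F^\sim/P$ sum to $-n_{j-1}$, which gives $n_j\ge n_{j-1}$.

Finally, $n_{-1}\ge1$ for large $\tau$. Otherwise $Z$ would be analytic and bounded by $M$ in $|\lambda|\le\rho_2$ along a sequence $\tau\to\infty$, and its limit $Z_0$ could not have a pole at $1/a$. Thus each annulus contains a pole. □

## 5. Conclusions

Under our regularity assumptions, any stability margin makes the optimal closed loop meromorphic away from the origin. With one control and one measurement, the modified problem of [7] is solved exactly by a finite-order controller. When the constraint is non-redundant and slack on some band, that order grows like $(1-\delta)^{-2}$. In the transversal case, the leading constant depends on the plant only through the lengths of the slack bands. With two controls, the exact optimum can already have infinite order.

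Theorem 2 counts the states of the exact optimum, and nearly optimal controllers may need far fewer. We have not determined the leading constant when transversality fails, nor characterized the multivariable plants whose optimum is rational.
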